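# Wardropian Cycles of any length n equalise travel times at a sharp O(1/n) loss of optimality for divisible traffic with polynomial link times

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann, Bujak, Jamróz and Kucharski showed that rotating drivers among system-optimal routes equalises their average travel times. The length of these Wardropian Cycles can be as large as the number of drivers. We determine the worst-case cost of prescribing the length instead.

We consider divisible traffic on any network, with any number of origin-destination (OD) pairs and polynomial link times of degree at most $p\ge1$ with non-negative coefficients. For every $n$ we construct an $n$-day cycle in which all drivers of an OD pair have exactly the same average travel time. Its daily total travel time exceeds the System Optimum by at most
$$\frac{p}{(p+1)^{1/p}}\cdot\frac1n\sum_w Q_w\Delta_w,$$
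where $Q_w$ is the demand of pair $w$ and $\Delta_w$ is the time difference between its slowest and fastest system-optimal routes. The constant is best possible for every $n$ and every $p$. A finer form of the bound vanishes at the previously known lengths.

For fixed $p$, the worst-case length needed to come within a factor $1+\varepsilon$ of the optimum is therefore $\Theta(1/\varepsilon)$, independently of the demand and of the size of the network. With the constant raised to $p$, the bound also holds for every equilibrium of drivers who choose their own routes under a suitable credit budget.

## 1. Introduction

In User Equilibrium (UE), drivers with a common origin and destination travel equally long, but the network may be used inefficiently. In System Optimum (SO) the total travel time is minimal, but some drivers are slower than their peers. Hoffmann et al. (2025) reconciled the two by letting drivers take turns. If $Q$ drivers are split into route flows $Q_1,\dots,Q_K$, a rotation of $Q/\gcd(Q_1,\dots,Q_K)$ days keeps these flows and equalises the average times (their Propositions 2.11 and 2.12).

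The drawback is the length, which reaches 777 days in their Barcelona study. While the flows are kept exactly, it cannot be reduced in general. On two routes with different times, every driver must take the first route equally often, so an $n$-day cycle requires $nQ_1/Q$ to be an integer.

A general improvement must therefore let the flows move. We keep fairness exact, let the operator choose the length, and ask how much efficiency is lost.

> **A short cycle: illustrative example**
>
> One hundred drivers choose between a motorway, which takes $6+x/5$ minutes under flow $x$, and a ring road, which takes 20.8 minutes. In UE everybody travels 20.8 minutes. SO puts 37 drivers on the motorway and lowers the average to 18.062 minutes, but sharing this gain equally takes 100 days.
>
> If each driver takes the motorway on two working days out of five, everybody averages 18.08 minutes. One week thus delivers full equality and over 99% of the gain.

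In the example it was enough to round the route shares to fifths. This fails in a large network, since a rotation common to all drivers of an OD pair contains at most $n$ routes, while SO may use many more. Different drivers then need different collections of routes. Their totals must agree exactly, although every adjustment changes the travel times of other OD pairs. We achieve this by routing alone, without payments or artificial waiting.

For divisible traffic and link times of degree at most $p$ (Definition 2.1), our contributions are:

- cycles of every length $n$ with an explicit loss of order $1/n$, which is zero at the lengths of Hoffmann et al. (Theorem 2.5(i));
- a proof that the constant in this bound is optimal for every $n$ and $p$ (Theorem 2.5(ii));
- a rule that finds the cycle by solving at most as many convex equilibrium problems as SO has routes (Proposition 2.10);
- a conversion to whole drivers, for integer demands, in which daily route flows are rounded up or down and fairness is exact at the unrounded travel times (Proposition 2.13);
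- a version that is stable under unilateral deviations within a credit budget, with a constant at most twice the optimal one (Proposition 2.15).

### 1.1. Background

The closest work is Hoffmann et al. (2025), from which we take the notion of a Wardropian Cycle and the use of cyclic shifts. Their Proposition 2.15 brings every driver's average within $\Delta_w/n$ of the mean after $n$ days. Repeating those $n$ days, however, lets the remaining differences accumulate. They also shorten cycles by splitting drivers into groups of equal mean time, but such groups need not exist. Taking turns appears earlier in the rationing scheme of Daganzo (1995). Adams and Segal-Halevi (2026) study fair rotations of fixed items, whose values do not depend on congestion.

On a single day, fairness has been traded against efficiency through constrained optima (Jahn et al., 2005), approximate equilibria (Christodoulou et al., 2011), interpolation between UE and SO (Jalota et al., 2021) and average unfairness (Su et al., 2026). A cycle of length one is an envy-free flow in the sense of Basu et al. (2017).

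Correa et al. (2007) proved that, for one OD pair and affine link times, some flow minimising the largest travel time is envy-free. They also showed that this fails for nonlinear times. Their result motivated our search for an equilibrium on a reduced set of options. We use a different potential, which covers nonlinear times and many OD pairs.

Several of our tools are classical: systematic sampling (Madow, 1949), the potential and marginal-cost prices of Beckmann et al. (1956), and variational inequalities as used by Correa et al. (2004). Our elimination step moves along a line until a coordinate vanishes, in the spirit of pipage rounding (Ageev and Sviridenko, 2004). The number $\beta_p$ below also governs the Price of Anarchy (Roughgarden, 2003).

Budgets linking repeated decisions were studied by Jackson and Sonnenschein (2007). Artificial currencies have been used for long-run efficiency and fairness in congestion games (Salazar et al., 2021; Pedroso et al., 2024). We know of no earlier sharp bound on the cost of exact equality within a given number of days.

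Section 2 contains the theory, Section 3 works through two examples, and Section 4 lists open questions. The technical proofs are in the Appendix.

## 2. Methodology

Consider a finite directed network. Each OD pair $w$ has a divisible demand $Q_w>0$ and a non-empty set of routes, which are simple paths. An **assignment** splits each demand among its routes and induces a vector $x$ of link flows.

**Definition 2.1.** Let $p\ge1$ be real. The link times have **degree at most $p$** if each $\ell_e(s)$ is a finite sum of terms $as^q$ with $a\ge0$ and $q\in\{0\}\cup[1,p]$.

The standard BPR functions have $p=4$. We write $\ell(x)=(\ell_e(x_e))_e$ and
$$C(x)=\ell(x)\cdot x,\qquad \Phi(x)=\sum_e\int_0^{x_e}\ell_e(s)\,ds .$$
UE minimises $\Phi$. SO minimises the total travel time $C$, with value $C^{SO}$.

### 2.1. Measures of inequity and of distance between assignments

Fix a **reference assignment** with link flows $y$, and a positive integer $n_w$ for each pair. Number the routes used by pair $w$ so that their times at $y$ satisfy $t_{w,1}\le\dots\le t_{w,K_w}$. Let $Q_{w,k}$ be their flows and $\hat t_w$ the mean travel time. For $1\le k<K_w$ put
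$$\delta_{w,k}=t_{w,k+1}-t_{w,k},\qquad \sigma_{w,k}=\frac1{Q_w}\sum_{m>k}Q_{w,m},\qquad \omega_{w,k}=\frac{Q_w\delta_{w,k}}{n_w}.$$
The spread of pair $w$ is $\Delta_w=t_{w,K_w}-t_{w,1}=\sum_k\delta_{w,k}$.

The function $v(u)=u-u^{p+1}$ is concave and non-negative on $[0,1]$. Its maximum $\beta_p$ is attained at $u_*=(p+1)^{-1/p}$. We set
$$c_p=(p+1)\beta_p=\frac{p}{(p+1)^{1/p}},$$
so that $c_1=1/2$ and $c_4\approx2.675$.

**Definition 2.2.** With $\{\cdot\}$ denoting the fractional part, the **residual inequity** is
$$R=\sum_{w,k}\omega_{w,k}\,v(\{n_w\sigma_{w,k}\})\ \le\ \beta_p\sum_w\frac{Q_w\Delta_w}{n_w}.\tag{1}$$
The **divergence** of link flows $z$ from link flows $x$ is the Bregman divergence
$$\Psi(z,x)=\Phi(z)-\Phi(x)-\ell(x)\cdot(z-x)\ \ge0 .$$

**Lemma 2.3.** Let the link times have degree at most $p$. For all non-negative vectors $x,y,z$ and all $r,a,b\in[0,1]$:

(a) $\Psi(x+r(z-x),x)\ge r^{p+1}\Psi(z,x)$;

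(b) $C(x)-C(y)-\nabla C(y)\cdot(x-y)\le(p+1)\Psi(x,y)$;

(c) $C(x)-C(y)-\nabla C(y)\cdot(x-y)\le p\,(\ell(x)-\ell(y))\cdot(x-y)$;

(d) $v(ra+(1-r)b)\ge r^{p+1}v(a)+(r-r^{p+1})(a-b)$.

*Proof.* See Appendix A. ∎

### 2.2. Wardropian Cycles of a prescribed length

**Definition 2.4.** An **itinerary** of pair $w$ is a sequence of $n_w$ of its routes, repeated periodically. A **schedule** splits each demand among itineraries, and so determines an assignment for every day. It is **steady** if the route flows are the same on all days. For schedules that are not steady we take all $n_w$ equal.

A schedule is a **Wardropian Cycle** if, within each OD pair, all itineraries with positive flow have the same average travel time. Its **cost** $\bar C$ is the daily average of the total travel time.

The cycles of Hoffmann et al. are the steady ones with a whole number of drivers on each itinerary.

**Theorem 2.5.** Let traffic be divisible, let the link times have degree at most $p$, and take a System Optimum as the reference assignment.

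(i) For any positive integers $n_w$ there is a steady Wardropian Cycle with these lengths which uses only the SO routes and satisfies
$$\bar C-C^{SO}\ \le\ (p+1)R\ \le\ c_p\sum_w\frac{Q_w\Delta_w}{n_w}.\tag{2}$$
Every pair for which all $n_wQ_{w,k}/Q_w$ are integers keeps its SO route flows and may be left out of the sum.

(ii) For every $p\ge1$, $n\ge1$ and $c<c_p$ there is a network with link times of degree at most $p$ in which every Wardropian Cycle with lengths at most $n$, steady or not, has
$$\bar C-C^{SO}>\frac cn\sum_wQ_w\Delta_w .$$

Part (i) is proved in Sections 2.3 and 2.4, and part (ii) in Section 2.5.

**Remark 2.6.** If the SO flows are integers and $n_w=Q_w/\gcd(Q_{w,1},\dots,Q_{w,K_w})$, every pair keeps its flows and the loss is zero. This is the conclusion of Proposition 2.12 of Hoffmann et al. One may also cap these lengths at any $n$. Only the pairs whose cycles were shortened then enter (2).

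### 2.3. Nearly fair schedules of every length exist

A **basket** $b$ of pair $w$ is a multiset of $n_w$ of its routes. Let $a_b$ be the vector whose entry $e$ is the fraction of these routes that contain link $e$. A **mixture** $f$ splits each demand $Q_w$ into amounts $f_b\ge0$ on baskets of $w$.

Every mixture gives a steady schedule. Order each basket and divide $f_b$ equally among the $n_w$ cyclic shifts of that order. The link flows on every day are then
$$x(f)=\sum_bf_ba_b,$$
and a driver holding basket $b$ has average time $\ell(x(f))\cdot a_b$.

We select baskets by systematic sampling. Fix $w$ and omit it from the notation. Put $\sigma_0=1$ and $\sigma_K=0$. For $\xi\in[0,1)$ let $N_k(\xi)=\lfloor n\sigma_k+\xi\rfloor$, so that $n=N_0\ge\dots\ge N_K=0$. The basket $b(\xi)$ contains route $k$ exactly $N_{k-1}(\xi)-N_k(\xi)$ times. Write
$$N_k(\xi)=\lfloor n\sigma_k\rfloor+\chi_k,\qquad \chi_k=\mathbf 1[\xi\ge1-\{n\sigma_k\}].$$
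The basket determines the indicators $\chi_k$. Each indicator changes at most once as $\xi$ grows, so there are at most $K$ different baskets.

From now on, mixtures use only these baskets. Let $u_{w,k}(f)\in[0,1]$ be the share of pair $w$ whose basket has $\chi_k=1$. It is linear in $f$. Let $f^0$ be the mixture obtained by distributing every demand uniformly over $\xi$.

**Proposition 2.7.** We have $x(f^0)=y$ and $u_{w,k}(f^0)=\{n_w\sigma_{w,k}\}$. For any two mixtures $g,h$,
$$\ell(y)\cdot(x(h)-x(g))=\sum_{w,k}\omega_{w,k}\,(u_{w,k}(h)-u_{w,k}(g)).\tag{3}$$

*Proof.* For uniform $\xi$, the mean of $\chi_k$ is $\{n\sigma_k\}$ and the mean of $N_k$ is $n\sigma_k$. Under $f^0$, route $k$ therefore carries the daily flow $Q(\sigma_{k-1}-\sigma_k)=Q_k$.

Since $N_k$ counts the routes of the basket with index above $k$,
$$\ell(y)\cdot a_b=t_1+\frac1n\sum_{k=1}^{K-1}\delta_kN_k=\hat t+\frac1n\sum_{k=1}^{K-1}\delta_k\,(\chi_k-\{n\sigma_k\}).\tag{4}$$
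Multiply (4) by $h_b-g_b$ and sum over all baskets. The terms independent of $b$ cancel within each pair, which leaves (3). ∎

By (4), the average times under $f^0$ differ by at most $\Delta_w/n_w$ within pair $w$.

### 2.4. Elimination Rule equalising the travel times

For a mixture $f$, an **equilibrium on the support of $f$** is a minimiser $g$ of $\Phi(x(g))$ among the mixtures that use only baskets with $f_b>0$. It exists by compactness. The first-order condition reads
$$\ell(x(g))\cdot(x(h)-x(g))\ge0\tag{5}$$
for every mixture $h$ on that support.

If two baskets of one pair were used by $g$ and had different times, moving flow from the slower to the faster would violate (5). Hence $g$ gives a steady Wardropian Cycle. The equilibrium on the support of $f^0$ may be too costly, as Section 3 shows, and in that case we discard baskets.

**Definition 2.8 (Elimination Rule).** Start from $f=f^0$ and repeat the following steps.

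1. Compute an equilibrium $g$ on the support of $f$.
2. If $\Psi(x(g),y)\le R$, return $g$.
3. Otherwise replace $f$ by the last non-negative point on the ray from $g$ through $f$.

We analyse the rule with the potential
$$P(f)=\Psi(x(f),y)+U(f),\qquad U(f)=\sum_{w,k}\omega_{w,k}\,v(u_{w,k}(f))\ge0 .$$
Proposition 2.7 gives $P(f^0)=R$.

**Lemma 2.9.** Let $g$ be an equilibrium on the support of $f$, and let $f=rh+(1-r)g$ for a mixture $h$ and some $r\in(0,1)$. Then
$$P(f)\ \ge\ r^{p+1}P(h)+(1-r^{p+1})\,\Psi(x(g),y).\tag{6}$$

*Proof.* Put $x=x(g)$, $z=x(h)$ and $G=(\ell(x)-\ell(y))\cdot(z-x)$. Then $x(f)=x+r(z-x)$. The definition of $\Psi$ gives
$$\Psi(z,y)=\Psi(x,y)+\Psi(z,x)+G,$$
$$\Psi(x(f),y)=\Psi(x,y)+\Psi(x(f),x)+rG .$$
Apply Lemma 2.3(a) in the second identity, and eliminate $\Psi(z,x)$ using the first:
$$\Psi(x(f),y)\ge r^{p+1}\Psi(z,y)+(1-r^{p+1})\Psi(x,y)+(r-r^{p+1})G .$$
Next apply Lemma 2.3(d) with $a=u_{w,k}(h)$ and $b=u_{w,k}(g)$, and sum with the weights $\omega_{w,k}\ge0$. By (3),
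$$U(f)\ge r^{p+1}U(h)+(r-r^{p+1})\,\ell(y)\cdot(z-x).$$
Adding the last two inequalities cancels the terms in $\ell(y)\cdot(z-x)$:
$$P(f)\ge r^{p+1}P(h)+(1-r^{p+1})\Psi(x,y)+(r-r^{p+1})\,\ell(x)\cdot(z-x).$$
The mixture $h$ lies on the support of $f$, so the last term is non-negative by (5). ∎

**Proposition 2.10.** Let the link times have degree at most $p$. For any reference assignment, optimal or not, the Elimination Rule computes at most $1+\sum_w(K_w-1)$ equilibria. It returns a steady Wardropian Cycle whose link flows $x$ satisfy $\Psi(x,y)\le R$.

*Proof.* We show that $P(f)\le R$ throughout. This holds at the start. Suppose that it holds in a round in which the rule does not stop. Then
$$\Psi(x(g),y)>R\ge P(f)\ge\Psi(x(f),y),$$
so $g\ne f$. The two mixtures have equal totals, so $g_b>f_b$ for some $b$. Every such $b$ has $f_b>0$. Therefore
$$r=\max_{b:\,g_b>f_b}\Big(1-\frac{f_b}{g_b}\Big)\in(0,1).$$
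The point chosen in step 3 is $h=g+(f-g)/r$. It is a mixture. It vanishes outside the support of $f$ and also at the maximising basket, so its support is strictly smaller.

Since $f=rh+(1-r)g$, Lemma 2.9 yields
$$R\ge P(f)\ge r^{p+1}P(h)+(1-r^{p+1})R ,$$
and hence $P(h)\le R$.

Pair $w$ starts with at most $K_w$ baskets and always keeps at least one. Step 3 is thus executed at most $\sum_w(K_w-1)$ times. ∎

*Proof of Theorem 2.5(i).* Let $x$ be the link flows returned by the rule. At SO, all used routes of pair $w$ have the same marginal cost $\lambda_w$, the marginal cost of a route being the sum of $\ell_e(y_e)+y_e\ell_e'(y_e)$ over its links. The cycle uses only these routes, so
$$\nabla C(y)\cdot x=\sum_wQ_w\lambda_w=\nabla C(y)\cdot y .$$
Lemma 2.3(b) and Proposition 2.10 give $C(x)-C(y)\le(p+1)R$. Together with (1), this proves (2).

If all $n_wQ_{w,k}/Q_w$ are integers, so are all $n_w\sigma_{w,k}$. Pair $w$ then contributes nothing to $R$. It has a single basket, so its route flows never change. ∎

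**Remark 2.11.** The order within a basket is free, so the ordering argument of Hoffmann et al. (Proposition 2.15) applies to the route times of the new cycle. Subtract the basket's mean from these times. Append a non-positive deviation when the running sum is positive, and a non-negative one otherwise. All running sums then lie between the smallest and the largest deviation. A sum over consecutive days is a difference of two running sums. Hence no driver's cumulative deviation exceeds, in absolute value, the spread of the times in that driver's basket.

### 2.5. The loss cannot be reduced

*Proof of Theorem 2.5(ii).* Take nodes $o,o',d$, a number $M>1$, and three links:

- a connector $o\to o'$ with time $0$;
- a main road $o'\to d$ with time $x/M$ under flow $x$;
- a bypass $o\to d$ with time $1+(ns)^p$ under flow $s$.

Pair $(o,d)$ has demand $1$. Pair $(o',d)$ has demand $M-1$ and a single route. With bypass flow $s\in[0,1]$, the main road takes $1-s/M$ and the total time is
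$$C(s)=M-s+\frac{s^2}{M}+n^ps^{p+1}.$$
This function is strictly convex. Its minimiser $s_M\in(0,1/n)$ solves $2s/M+(p+1)(ns)^p=1$. As $M\to\infty$ we have $ns_M\to u_*$, and so
$$M-C^{SO}\to\frac{\beta_p}{n},\qquad \sum_wQ_w\Delta_w=(ns_M)^p+\frac{s_M}M\to\frac1{p+1}.\tag{7}$$

Consider a Wardropian Cycle in which pair $(o,d)$ has length $m\le n$ and daily bypass flows $s_1,\dots,s_m$. We claim that $\bar C\ge M$. This is clear if all $s_j$ vanish.

Otherwise some used itinerary includes the bypass. The bypass is strictly slower than the main road on every day on which it is used. That itinerary is therefore strictly slower than the one that always takes the main road, so the latter carries no flow.

Every driver of $(o,d)$ thus takes the bypass at least once. The mean $\bar s$ of the $s_j$ satisfies $\bar s\ge1/m\ge1/n$, and by convexity
$$\bar C\ge C(\bar s)\ge M+\bar s\,\big((n\bar s)^p-1\big)\ge M .$$
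By (7), $n(M-C^{SO})/\sum_wQ_w\Delta_w$ tends to $(p+1)\beta_p=c_p$. It exceeds $c$ for large $M$. ∎

**Corollary 2.12.** For divisible traffic and link times of degree at most $p$, every network has, for every $n$, a Wardropian Cycle of common length $n$ with
$$\bar C\le\Big(1+\frac{p\,c_p}{n}\Big)C^{SO}.$$
For every $n$ there is also a network with one OD pair and two affine links in which every Wardropian Cycle of length at most $n$ has
$$\bar C\ge\Big(1+\frac1{4n-1}\Big)C^{SO}.$$
Thus, for fixed $p$, the worst-case length needed for a factor $1+\varepsilon$ is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$.

*Proof.* Since $0\le s\ell_e'(s)\le p\ell_e(s)$, we have $t_{w,K_w}\le\lambda_w\le(p+1)t_{w,1}$, which is the unfairness bound of Correa et al. (2007). Hence $\sum_wQ_w\Delta_w\le pC^{SO}$, and (2) gives the first claim.

For the second, take demand $1$, a main road with time $x$ and a bypass with time $1+(n-1)s$. Then $C(s)=1-s+ns^2$ and $C^{SO}=1-1/(4n)$. The bypass is slower by $ns$. As in the preceding proof, either it is never used or $\bar s\ge1/n$. In both cases $\bar C\ge1$. ∎

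In this last network $\Delta=1/2$, so for $p=1$ the bound (2) is attained exactly with a single OD pair.

### 2.6. Discretisation

Hoffmann et al. obtain whole drivers by rounding a continuous SO. Our cycles can be rounded in a similar way.

**Proposition 2.13.** Suppose that the demands $Q_w$ are integers, and let $g$ be returned by the Elimination Rule. There is a schedule of whole drivers, with the same lengths, such that:

1. every driver follows an ordering of a basket used by $g$;
2. on every day, every route flow equals its value under $g$ rounded up or down.

*Proof.* See Appendix B. ∎

At the route times of $g$, this schedule is exactly fair. If times are recomputed from the rounded flows and no route time moves by more than $\eta$, the averages within a pair differ by at most $2\eta$. For integer SO flows and the uncapped lengths of Remark 2.6, nothing is rounded.

### 2.7. Cyclical User Equilibrium

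Hoffmann et al. speak of a Cyclical User Equilibrium when a cycle makes every driver faster on average than UE does. Suppose that there is one OD pair and that the UE cost $C^{UE}$ exceeds $C^{SO}$. Theorem 2.5 then provides such a cycle for every
$$n>\frac{c_p\,Q\Delta}{C^{UE}-C^{SO}} .$$

A driver might still gain by changing routes on particular days. A budget removes this incentive, for any number of OD pairs. Fix a common length $n$ and take SO as the reference. Charge $\tau_e=y_e\ell_e'(y_e)$ credits for each use of link $e$. Give each driver of pair $w$ the non-tradable budget
$$B_w=n(\lambda_w-\hat t_w)+\sum_k\delta_{w,k}\{n\sigma_{w,k}\}$$
for the $n$ days. Unspent credits have no value.

**Definition 2.14.** A **credit equilibrium** is a schedule in which every used itinerary is affordable and has the least average time among all affordable itineraries of its pair.

All routes of the pair are allowed here, including those unused in SO.

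**Proposition 2.15.** For divisible traffic and link times of degree at most $p$, a credit equilibrium exists. Every credit equilibrium is a Wardropian Cycle with
$$\bar C-C^{SO}\le p\sum_{w,k}\omega_{w,k}\{n\sigma_{w,k}\}\le\frac pn\sum_wQ_w\Delta_w .$$

*Proof.* The SO route $k$ of pair $w$ costs $\lambda_w-t_{w,k}$ credits. A basket $b$ from Section 2.3 therefore costs $n(\lambda_w-\ell(y)\cdot a_b)$, which is at most $B_w$ by (4). So the steady schedule of $f^0$ is affordable.

Write $x^1,\dots,x^n$ for the daily link flows of a schedule. A minimiser of $\sum_j\Phi(x^j)$ over the affordable schedules exists by compactness. Its first-order conditions say that it is a credit equilibrium.

Now take any credit equilibrium. Its used itineraries have equal times within each pair, so it is a Wardropian Cycle. Comparing it with the schedule of $f^0$ gives
$$\sum_j\ell(x^j)\cdot(x^j-y)\le0.\tag{8}$$
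Since $\tau\cdot y=\sum_wQ_w(\lambda_w-\hat t_w)$, summing the budgets gives
$$\frac1n\sum_j\tau\cdot(x^j-y)\le\sum_{w,k}\omega_{w,k}\{n\sigma_{w,k}\}.\tag{9}$$
We have $\nabla C(y)=\ell(y)+\tau$, so the optimality of $y$ gives $(\ell(y)+\tau)\cdot(x^j-y)\ge0$. Using Lemma 2.3(c) and $p\ge1$,
$$
\begin{aligned}
C(x^j)-C(y)&\le(\ell(y)+\tau)\cdot(x^j-y)+p\,(\ell(x^j)-\ell(y))\cdot(x^j-y)\\
&\le p\,(\ell(x^j)+\tau)\cdot(x^j-y).
\end{aligned}
$$
Average over $j$ and apply (8) and (9). ∎

The constant exceeds $c_p$ by the factor $(p+1)^{1/p}\le2$. If all $nQ_{w,k}/Q_w$ are integers, every credit equilibrium is exactly optimal.

### 2.8. Method summary and limitations

1. Short cycles generally lose some efficiency. Theorem 2.5 gives the exact worst-case constant, but the rule need not find the cheapest cycle of a given network.
2. Exact fairness at arbitrary lengths is proved for divisible traffic. For whole drivers it holds in the sense of Section 2.6, whose construction need not preserve the ordering of Remark 2.11.
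3. Times are equalised within OD pairs. With several pairs, some may be slower than in UE, as already happens in SO.
4. Demands are fixed, and all drivers value time alike.

## 3. Results

We illustrate the rule on two affine instances, for which $\bar C-C^{SO}=2\Psi(x,y)$.

### 3.1. Illustration

In the introductory example, $Q=100$, $\Delta=7.4$ and $\sigma_1=0.63$. Table 1 lists the cycles returned by the rule.

| Length $n$ | Motorway flow | Common average time [min] | Loss [vehicle-min] | Bound $2R$ |
|---:|---:|---:|---:|---:|
| 1 | 74 | 20.800 | 273.8 | 345.0 |
| 3 | 33⅓ | 18.089 | 2.7 | 48.3 |
| 5 | 40 | 18.080 | 1.8 | 37.7 |
| 100 | 37 | 18.062 | 0 | 0 |

*Table 1: Wardropian Cycles for the motorway example.*

The case $n=3$ shows why elimination is needed. In $f^0$, 11 drivers take the motorway twice and 89 take it once. In the equilibrium on these two baskets everybody takes it twice. This loses about 176 vehicle-minutes, more than even the coarser bound $c_1Q\Delta/3\approx123.3$. Step 3 discards that basket, and the loss falls to 2.7.

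### 3.2. More routes than days

The toy example of Hoffmann et al. has flows $(8,6,4)$ and times $(9,14,15)$, when ordered by time. They equalise it in 9 days, or with sub-cycles of 2 and 5 days. It is the SO for the link times $1+x$, $11+x/2$ and $13+x/2$, for which $C^{SO}=216$ and $C^{UE}=241.2$.

For $n=2$, the mixture $f^0$ puts flows $10$, $6$ and $2$ on the baskets $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. The rule accepts the first equilibrium, with flows $13$, $5$ and $0$. The route flows become $(9,\,6.5,\,2.5)$ and everybody averages 12.125 minutes. Thus $\bar C=218.25$, and two days remove 91% of the gap between UE and SO.

## 4. Conclusions

For divisible traffic with link times of bounded degree, the length of an exactly fair and nearly optimal cycle need not depend on the demand or on the network. Any length $n$ is available, and its worst-case cost is given by the constant $c_p=p(p+1)^{-1/p}$ in (2). Three questions remain open.

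**What is the exact relative loss?** Our sharp constant refers to the spreads $\Delta_w$. Relative to $C^{SO}$, Corollary 2.12 places the worst case for affine times between $1/(4n-1)$ and $1/(2n)$. We conjecture that the lower value is correct.

**Does stability cost anything?** We do not know whether other prices or budgets can lower the constant of Proposition 2.15 from $p$ to $c_p$.

**Can every OD pair be protected?** Proposition 2.10 applies to any reference assignment, including the OD-fair optimum proposed by Hoffmann et al. It remains to determine the cost of $n$-day cycles in which no pair is slower than in UE.

## Appendix A. Proof of Lemma 2.3

Both sides of (a), (b) and (c) are sums over links and are linear in the link times. It suffices to treat one link with $\ell(s)=s^q$. For $q=0$ both sides vanish in each case, so let $1\le q\le p$.

**(a)** We may assume $r>0$. With $h=z-x$, Taylor's formula gives
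$$\Psi(x+rh,x)=r^2h^2\int_0^1(1-s)\,q\,(x+srh)^{q-1}\,ds .$$
Since $x\ge rx$, we have $x+srh\ge r(x+sh)\ge0$. The right-hand side is therefore at least $r^{q+1}\Psi(z,x)\ge r^{p+1}\Psi(z,x)$.

**(b)** Here $C=(q+1)\Phi$. The left-hand side equals $(q+1)\Psi(x,y)$, which is at most $(p+1)\Psi(x,y)$.

**(c)** The left-hand side is $L=x^{q+1}-(q+1)y^qx+qy^{q+1}$. Expanding and using the convexity of $s^q$,
$$q(x^q-y^q)(x-y)-L=x\,\big[y^q-x^q-qx^{q-1}(y-x)\big]\ge0 .$$
The claim follows because $(x^q-y^q)(x-y)\ge0$ and $q\le p$.

**(d)** The left-hand side is concave in $b$ and the right-hand side is affine in $b$, so it suffices to check $b=0$ and $b=1$. For $b=0$ both sides equal $ra-(ra)^{p+1}$. For $b=1$, concavity and $v(1)=0$ give
$$v(ra+1-r)\ge r\,v(a)\ge r^{p+1}v(a),$$
while $(r-r^{p+1})(a-1)\le0$. ∎

## Appendix B. Proof of Proposition 2.13

We treat each OD pair separately and omit $w$. Let $q_k$ be the daily flow on route $k$ under $g$, and let $F_k=\sum_{m>k}q_m$ for $0\le k\le K$. For $1\le k<K$,
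$$nF_k=Q\lfloor n\sigma_k\rfloor+Q\,u_k(g).$$

*Assigning baskets.* Divide $(0,Q]$ into consecutive intervals of lengths $g_b$, open on the left and closed on the right, with the baskets ordered by increasing $\xi$. Give driver $i\in\{1,\dots,Q\}$ the basket whose interval contains $i$. This basket is used by $g$.

The indicator $\chi_k$ is non-decreasing in $\xi$. It therefore equals one exactly on the final interval of length $Qu_k(g)$, which contains $\lceil Qu_k(g)\rceil$ drivers. Over $n$ days the drivers thus make $\lceil nF_k\rceil$ trips on routes with index above $k$. This also holds for $k=0$ and $k=K$.

Route $k$ consequently receives
$$T_k=\lceil nF_{k-1}\rceil-\lceil nF_k\rceil$$
trips. This integer differs from $nq_k$ by less than one, so
$$\lfloor q_k\rfloor\le T_k/n\le\lceil q_k\rceil.\tag{10}$$

*Assigning days.* Form a bipartite multigraph on drivers and routes, with one edge for each trip. Every driver has degree $n$. Split the vertex of route $k$ into $\lfloor T_k/n\rfloor$ vertices of degree $n$, and one further vertex for the remaining edges, if there are any.

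By Kőnig's theorem (1916), the edges of a bipartite multigraph of maximum degree $n$ can be coloured with $n$ colours so that edges sharing a vertex have different colours. Read the colours as days. Each driver then has exactly one route on each day. Route $k$ has $\lfloor T_k/n\rfloor$ or $\lceil T_k/n\rceil$ drivers on each day, and by (10) this number is $\lfloor q_k\rfloor$ or $\lceil q_k\rceil$. ∎
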